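\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\setlist[enumerate]{label=\emph{(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\Hom}{Hom}
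\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}

\title{Graded Representation Theory of Deep Equivariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shayestehfar showed that each Gaussian degree of one coordinatewise equivariant layer is a scalar multiple of a coordinate polynomial. We extend this factorisation and its Gram formula to all equivariant piecewise-linear maps, and hence to ReLU networks of any depth. We then determine which degrees can vanish. For a map with $N$ faces, a degree $k\ge16N^2$ vanishes exactly when the part of the map of that parity is a shallow network whose activations all miss degree $k$. Together with a finiteness theorem for values of Hermite polynomials, this classifies the sets of degrees that equivariant networks produce.
\end{abstract}

\maketitle
\tableofcontents

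\section*{Introduction}

An equivariant network is a nonlinear map $F:L\to K$ between representations of a finite group $G$. Its Hermite expansion splits it into equivariant components $\Pi_kF$, one for each degree $k$. A component can be nonzero only if $k$ lies in
$$
D(L,K)=\{k\ge0:\Hom_G(\Sym^kL,K)\ne0\}.
$$
For a single layer, Shayestehfar \cite[Theorem~3.6]{Sha26a} computed all the components. Suppose that $F(x)=R\,\sigma(Ax)$, where $A$ and $R$ are equivariant and $\sigma$ acts on the coordinates of a transitive permutation representation. Then
\begin{equation}\label{eq:source}
\Pi_kF=\frac{a_k(\sigma;s)}{s^k}\,\Pi_k\bigl[R\bigl((Ax)^{\odot k}\bigr)\bigr].
\end{equation}
Here $s$ is the common length of the rows of $A$, the symbol $\odot$ denotes coordinatewise multiplication, and $a_k(\sigma;s)$ is the $k$th Hermite coefficient of $z\mapsto\sigma(sz)$. A degree is therefore lost through symmetry, through the linear maps, or through the activation.

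A second layer already escapes this description. Let $S_3$ act on the plane $x_1+x_2+x_3=0$, and take $F(x)=\max(x_1,x_2,x_3)$. Two bias-free ReLU layers compute $F$, and
\begin{equation}\label{eq:max}
\Pi_3F=\frac{3\sqrt3}{8\pi}\,x_1x_2x_3 .
\end{equation}
By contrast, one bias-free ReLU layer has no odd component above degree one. We ask what replaces \eqref{eq:source} at arbitrary depth, and which obstructions remain there.

\subsection*{From one layer to any depth}

A network with piecewise-linear activations is affine on the faces of a polyhedral complex. We use chains of faces as hidden coordinates. Each $G$-orbit $\cO$ of chains comes with equivariant linear maps $A_1,\dots,A_r:L\to\R^{\cO}$ and $R_\cO:\R^\cO\to K$. For $k\ge2$, Theorem~\ref{thm:factor} gives
$$
\Pi_kF=\sum_{\cO}\ \sum_{k_1+\dots+k_r=k}a_{\bk}(\cO)\,
\Pi_k\Bigl[R_\cO\bigl((A_1x)^{\odot k_1}\odot\dots\odot(A_rx)^{\odot k_r}\bigr)\Bigr],
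$$
with explicit scalars $a_\bk(\cO)$ and a Gram formula for the norm. Equation \eqref{eq:source} corresponds to $r=1$.

\subsection*{Which degrees can a network lose?}

The terms of this sum can cancel, so depth might be expected to create new obstructions in high degree. Our main result says that it does not. Write
$$
F^{[k]}(x)=\tfrac12\bigl(F(x)+(-1)^kF(-x)\bigr)
$$
for the part of $F$ with the parity of $k$, and let $N$ be the number of faces. Theorem~\ref{thm:main} states that for every $k\ge16N^2$,
$$
\Pi_kF=0\quad\Longleftrightarrow\quad
F^{[k]}(x)=\text{affine}+\sum_u\sigma_u(\ip ux)\ \text{ with all }a_k(\sigma_u)=0 .
$$
The sum runs over finitely many unit vectors $u$, and $a_k(\sigma)=a_k(\sigma;1)$. Thus the vanishing of one high degree forces $F^{[k]}$ to collapse to a single hidden layer. The threshold depends only on $N$, whatever the dimension, the group and the weights. For rational networks the condition becomes simply that $F^{[k]}$ is affine. For bias-free networks the same is true from degree $2N$ onwards, and this bound is optimal up to a constant factor.

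What remains is a one-variable question. We prove that a piecewise-linear activation misses only finitely many degrees of a given parity, unless its part of that parity is affine (Theorem~\ref{thm:sml} and Corollary~\ref{cor:activation}). This yields a classification (Theorem~\ref{thm:sets}). The sets $\{k:\Pi_kF\ne0\}$ are precisely the subsets of $D(L,K)$ that contain, in each parity, either none or all but finitely many of the degrees $k\ge2$.

\subsection*{Relation to existing work and scope}

Gibson, Tubbenhauer and Williamson \cite{GTW} developed the representation theory of equivariant piecewise-linear maps, and \cite{Sha26a} added the Gaussian grading. The factorisation there, and its specialisation in \cite{Sha26b}, concern one layer. Activation supports are determined in \cite[Section~4]{Sha26a} for homogeneous activations and for one shifted ReLU. Section~7 of that paper leaves open both the interactions created by composition and the description of the sequences $(\Pi_kF)_k$ that arise from piecewise-linear maps. We compute the former and determine the supports of the latter.

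Several methods are borrowed. Iterating the divergence theorem along chains of faces is a standard way to compute Fourier transforms of polytopes; see \cite{DLR16}. Detecting sums of ridge functions by directional derivatives appears in \cite{DS84}. The complex Hermite polynomials are due to It\^o \cite{Ito52}. Our Wronskian estimate follows the classical pattern of \cite{NS79,BB85}, and what we need from it is uniformity in the degree.

Theorem~\ref{thm:sml} is a statement of Skolem--Mahler--Lech type. For one pair of knots it follows from Schur's work on the irreducibility of Hermite polynomials \cite{Sch31}. Bell, Burris and Yeats \cite{BBY12} treat polynomial recurrences whose two extreme coefficients are constant, a hypothesis that the Hermite recurrence fails. Our proof adapts the idea of Beukers, B\'ezivin and Robba \cite{BBR90} of setting divisibility by factorials against exponential growth.

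\subsection*{Organisation}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:factor} proves the factorisation. The vanishing criterion occupies Section~\ref{sec:vanish}. Section~\ref{sec:spectra} treats activations, and Section~\ref{sec:sets} gives the classification. An arithmetic lemma is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a finite group, and $L\ne0$ and $K$ are finite-dimensional real orthogonal representations of $G$.

\subsection{Piecewise-linear maps}

A map $F:L\to K$ is \emph{piecewise linear} if it is affine on every face of some finite polyhedral complex $\cP$ covering $L$. We call $\cP$ a \emph{complex for $F$}. Faces are nonempty and closed, so $F$ is continuous, and we count faces of all dimensions. Faces of codimension zero and one are \emph{chambers} and \emph{walls}. The linear space parallel to a face $\tau$ is denoted by $E_\tau$.

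The arrangement of all $G$-translates of the hyperplanes spanned by walls gives a $G$-stable complex for $F$. We call $\cP$ a \emph{fan} if every face contains $0$. Bias-free ReLU networks admit fans.

Let $\tau$ be a wall in the hyperplane $\ip ux=c$, where $\|u\|=1$. Near its relative interior, continuity gives
\begin{equation}\label{eq:jump}
F(x)=\text{affine}+\relu(\ip ux-c)\,J_\tau .
\end{equation}
The \emph{jump} $J_\tau\in K$ is unchanged when $(u,c)$ is replaced by $(-u,-c)$.

\begin{definition}
A map is \emph{shallow} if it has the form
$$
\text{affine}+\sum_{u\in U}\sigma_u(\ip ux),
$$
where $U$ is a finite, possibly empty, set of pairwise non-parallel unit vectors, and each $\sigma_u:\R\to K$ is piecewise linear and not affine. The $\sigma_u$ are its \emph{profiles}.
\end{definition}

These are exactly the maps computed by one hidden ReLU layer. Suppose that $F^{[k]}$ is shallow, and write $\sigma_u''=\sum_cJ_{u,c}\delta_c$. Then $J_{u,c}$ is the jump of $F^{[k]}$ at a generic point of the hyperplane $\ip ux=c$. Hence
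\begin{equation}\label{eq:parity}
J_{u,-c}=(-1)^kJ_{u,c}.
\end{equation}
Moreover, if $J_{u,c}\ne0$, this hyperplane contains $\tau$ or $-\tau$ for some wall $\tau$ of $\cP$. In particular $|U|$ is at most the number of walls.

\subsection{Polynomial chaos}

We use standard facts from \cite{Jan97}. Let $\gamma_L$ be the standard Gaussian measure on $L$, let $\varphi_L$ be its density, put $\varphi=\varphi_\R$, and let $X\sim\gamma_L$. In orthonormal coordinates, the Hermite polynomials are given by
\begin{equation}\label{eq:gen}
\varphi_L(x-t)=\varphi_L(x)\sum_\alpha\He_\alpha(x)\frac{t^\alpha}{\alpha!},
\qquad\text{that is,}\qquad
\varphi_L\He_\alpha=(-\partial)^\alpha\varphi_L .
\end{equation}
Those with $|\alpha|=k$ span the chaos $\cH_k(L)$, and $\Pi_k$ is the orthogonal projection onto it in $L^2(\gamma_L)$. We have $\Pi_kx^\alpha=\He_\alpha$ for $|\alpha|=k$, and $\Pi_kF=\Pi_kF^{[k]}$. By \eqref{eq:gen}, the degree-$k$ Taylor term $P_k$ of the entire function $t\mapsto\E F(X+t)$ satisfies $\Pi_kF=\Pi_kP_k$.

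For $\sigma:\R\to K$ put $a_k(\sigma)=\frac1{k!}\int\sigma\He_k\varphi$. If $\sigma''=\sum_cJ_c\delta_c$, integrating by parts twice gives
\begin{equation}\label{eq:ak}
a_k(\sigma)=\frac1{k!}\sum_c\varphi(c)\He_{k-2}(c)\,J_c\qquad(k\ge2).
\end{equation}
Recall also that $\He_n(0)\ne0$ exactly when $n$ is even.

For a tempered distribution $\mu$, we write $\Pi_k\mu=0$ if $\ip\mu{\varphi_Lh}=0$ for all $h\in\cH_k(L)$. For $k\ge1$ and $e\in L$, the second form of \eqref{eq:gen} shows that
\begin{equation}\label{eq:lower}
\Pi_k\mu=0\quad\Longrightarrow\quad\Pi_{k-1}\partial_e\mu=0 .
\end{equation}

\section{Factorisation at arbitrary depth}\label{sec:factor}

In this section $F:L\to K$ is equivariant and piecewise linear, and $\cP$ is a $G$-stable complex for $F$. We first define the linear maps, and then the scalars.

\begin{definition}
A \emph{flag} of length $r\ge1$ is a chain $f=(\tau_0\supset\dots\supset\tau_r)$ of faces in which $\tau_i$ has codimension $i$. Let $u_i(f)\in E_{\tau_{i-1}}$ be the unit normal to $\tau_i$ that points into $\tau_{i-1}$. For a $G$-orbit $\cO$ of flags of length $r$, define $A_i:L\to\R^\cO$ and $R_\cO:\R^\cO\to K$ by
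$$
(A_ix)_f=\ip{u_i(f)}x,\qquad R_\cO e_f=J_{\tau_1}.
$$
Call $\bk=(k_1,\dots,k_r)$ \emph{admissible} if $k_1\ge2$ and all $k_i\ge1$, and put
$$
Q_{\cO,\bk}(x)=R_\cO\bigl((A_1x)^{\odot k_1}\odot\dots\odot(A_rx)^{\odot k_r}\bigr).
$$
\end{definition}

The vectors $u_1(f),\dots,u_r(f)$ are orthonormal. Since $u_i(gf)=gu_i(f)$ and $J_{g\tau}=gJ_\tau$, all the maps just defined are equivariant.

\begin{definition}
Let $p_\tau$ be the orthogonal projection onto $E_\tau$, and put $\gamma(\tau)=\gamma_{E_\tau}(p_\tau\tau)$, which is $1$ for a vertex. For $f\in\cO$, let $c_i$ be the constant value of $\ip{u_i(f)}{\cdot}$ on $\tau_i$. For admissible $\bk$ with sum $k$, set
$$
a_\bk(\cO)=\frac{\gamma(\tau_r)}{2k(k-1)}\,
\frac{\varphi(c_1)\He_{k_1-2}(c_1)}{(k_1-2)!}
\prod_{i=2}^r\frac{\varphi(c_i)\He_{k_i-1}(c_i)}{(k_i-1)!\,(k_i+\dots+k_r)} .
$$
\end{definition}

Because $G$ acts orthogonally, this number does not depend on the choice of $f\in\cO$.

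\begin{theorem}[Factorisation and Gram formula]\label{thm:factor}
For every $k\ge2$,
\begin{equation}\label{eq:factor}
\Pi_kF=\sum_{\cO,\bk}a_\bk(\cO)\,\Pi_kQ_{\cO,\bk},
\end{equation}
summed over orbits of flags and admissible $\bk$ with sum $k$. If $\cO'$ is a second orbit, with maps $A_j'$, then
\begin{equation}\label{eq:gram}
\ip{\Pi_kQ_{\cO,\bk}}{\Pi_kQ_{\cO',\bl}}_{L^2}
=\sum_{(m_{ij})}\frac{\bk!\,\bl!}{\prod m_{ij}!}\,\tr\bigl(R_\cO\,C^{(m)}R_{\cO'}^*\bigr).
\end{equation}
Here $(m_{ij})$ runs over nonnegative integer matrices with row sums $\bk$ and column sums $\bl$, and $C^{(m)}$ is the entrywise product of the entrywise powers $(A_iA_j'^*)^{\circ m_{ij}}$.
\end{theorem}

\begin{proof}
Put $B_\tau(t)=\gamma_{E_\tau}(p_\tau(\tau-t))$. This is an entire function with $B_\tau(0)=\gamma(\tau)$. Let $\vartheta=\sum t_i\partial_{t_i}$. The divergence theorem in $E_\tau$ gives
$$
\vartheta B_\tau(t)=\sum_{\tau'}\ip ut\,\varphi(c-\ip ut)\,B_{\tau'}(t),
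$$
where $\tau'$ runs over the facets of $\tau$, with inward unit normal $u$ and $\ip u\cdot=c$ on $\tau'$. Expanding by \eqref{eq:gen}, the homogeneous part of degree $j\ge1$ is
\begin{equation}\label{eq:rec}
B_\tau^{(j)}=\frac1j\sum_{\tau'}\sum_{i=1}^j\frac{\varphi(c)\He_{i-1}(c)}{(i-1)!}\,\ip ut^i\,B_{\tau'}^{(j-i)} .
\end{equation}

By \eqref{eq:jump}, the distributional Hessian of $F$ is the sum over walls $\tau$ of $u\otimes u\otimes J_\tau$ times surface measure on $\tau$. Therefore
$$
\vartheta(\vartheta-1)\,\E F(X+t)=\sum_{\text{walls }\tau}\ip ut^2\varphi(c-\ip ut)\,B_\tau(t)\,J_\tau .
$$
The degree-$k$ part of the left side is $k(k-1)P_k$. On the right, apply \eqref{eq:rec} repeatedly until a term $B^{(0)}_{\tau_r}=\gamma(\tau_r)$ is reached. Each wall lies in two chambers, which accounts for the factor $\frac12$ in $a_\bk(\cO)$. We obtain $P_k=\sum a_\bk(\cO)Q_{\cO,\bk}$, and hence \eqref{eq:factor}.

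For orthonormal $u_i$, the projection of $\prod\ip{u_i}x^{k_i}$ is $\prod\He_{k_i}(\ip{u_i}x)$. Substitute $a=\sum s_iu_i(f)$ and $b=\sum t_ju_j(f')$ in
$$
\E\bigl[e^{\ip aX-\|a\|^2/2}\,e^{\ip bX-\|b\|^2/2}\bigr]=e^{\ip ab}
$$
and compare coefficients of $s^\bk t^\bl$. The products attached to $f$ and $f'$ have inner product $\bk!\,\bl!\sum_{(m_{ij})}C^{(m)}_{ff'}/\prod m_{ij}!$. Multiplying by $\ip{R_\cO e_f}{R_{\cO'}e_{f'}}$ and summing gives \eqref{eq:gram}.
\end{proof}

\begin{example}[One layer]
A ridge map $\sigma(\ip ux)$ has a complex with only chambers and walls, and $\gamma(\tau)=1$ for each wall. With trivial group, \eqref{eq:factor} and \eqref{eq:ak} give $a_k(\sigma)\Pi_k\ip ux^k$. Summing over hidden coordinates recovers \eqref{eq:source} for piecewise-linear activations. The case of square-integrable activations follows by density.
\end{example}

\begin{example}[The maximum]
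For the map in \eqref{eq:max}, all $c_i$ vanish and all jumps equal $\sqrt2$. In degree three only $\bk=(2,1)$ contributes. The six flags of length two form one orbit, with $a_\bk(\cO)=1/(24\pi)$ and $Q_{\cO,\bk}=9\sqrt3\,x_1x_2x_3$. This polynomial is harmonic on the plane, hence fixed by $\Pi_3$, and \eqref{eq:max} follows.
\end{example}

\section{The vanishing of a single degree}\label{sec:vanish}

We now decide when the sum \eqref{eq:factor} is zero. Equivariance plays no part in this section.

\subsection{The criterion}

Call $F$ \emph{rational} if its affine maps on the chambers have rational coefficients, with respect to some basis of $K$ and some basis of $L$ with rational Gram matrix. A ReLU network with rational weights and biases is an example.

\begin{theorem}[Vanishing criterion]\label{thm:main}
Let $F:L\to K$ be piecewise linear, with a complex $\cP$ of $N$ faces.
\begin{enumerate}
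\item For $k\ge16N^2$, we have $\Pi_kF=0$ if and only if $F^{[k]}$ is shallow and $a_k(\sigma_u)=0$ for each of its profiles.
\item If $F$ is rational and $k\ge16N^2$, then $\Pi_kF=0$ if and only if $F^{[k]}$ is affine.
\item If $\cP$ is a fan and $k\ge2N$, then $\Pi_kF=0$ if and only if $F^{[k]}$ is affine.
\end{enumerate}
\end{theorem}

The proof differentiates a map that is not shallow until only point masses remain, in a space of dimension at least two. A Wronskian estimate then shows that such masses cannot annihilate a high chaos.

\subsection{Reduction to point masses}

\begin{definition}
A distribution on a Euclidean space has \emph{type $(m,M)$} if it is a nonzero finite sum $\sum_vp_v(\partial)\delta_v$, where each $p_v$ is a real homogeneous polynomial of degree $m$, and its support away from $0$ consists of exactly $M$ pairs $\pm v$.
\end{definition}

\begin{lemma}\label{lem:reduce}
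Let $F:L\to\R$ have a complex $\cP$ of $N$ faces, and suppose that $\Psi=F^{[k]}$ is not shallow. Then there are a product $\cD$ of $\ell\le N$ directional derivatives and a subspace $E$ of codimension at least two such that
$$
\cD\Psi=\mu\otimes1_E ,
$$
where $\mu$ is a distribution on $E^\perp$ of type $(m,M)$, with $m\le N-3$ and $M\le N$. If $\cP$ is a fan, then $M=0$.
\end{lemma}

\begin{proof}
Call a face \emph{active} for $\cD$ if its relative interior meets the support of $\cD F$. The support of $\cD\Psi$ lies in the union of the sets $\pm\tau$ with $\tau$ active. Further differentiation creates no active faces.

If $e\in E_\tau$, then $\partial_eF$ is constant near each relative interior point of $\tau$. Indeed, the affine functions on the chambers containing $\tau$ agree on $\tau$. Consequently:
\begin{equation}\label{eq:kill}
\text{if $\cD$ has order at least two and a factor $\partial_e$ with $e\in E_\tau$, then $\tau$ is inactive.}
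\end{equation}

\emph{Removing the walls.} Let $U$ contain one unit normal for each parallel class of walls. It is nonempty, since $F$ is not affine. For $u\in U$ put
$$
\cD_u=\partial_u^2\prod_{u'\in U\setminus\{u\}}\partial_{e(u,u')},
\qquad\text{where } e(u,u')\perp u' \text{ and } \ip{e(u,u')}u=1 .
$$
We claim that $\partial_e\cD_u\Psi\ne0$ for some $u\in U$ and $e\perp u$. Suppose not. Then each $\cD_u\Psi$ is invariant under translation along $u^\perp$.

Consider the hyperplanes spanned by the walls and their negatives. Let $H$ be one of them, given by $\ip ux=c$. Near a point of $H$ lying on no other, $\Psi$ has the form \eqref{eq:jump} with some jump $J$, and
$$
\cD_u\Psi=J\,\delta^{(|U|-1)}(\ip ux-c).
$$
By translation invariance, $J=J_H$ does not depend on the point. Hence $\Psi-\sum_HJ_H\relu(\ip ux-c)$ is locally affine away from the pairwise intersections of the hyperplanes. That set is connected and dense, so $\Psi$ is shallow. This contradiction proves the claim.

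Start with $\cD=\partial_e\cD_u$ as in the claim. By \eqref{eq:kill}, no chamber or wall is active. The order $|U|+2$ is at most the number of walls and chambers.

\emph{Removing further faces.} As long as there are an active $\tau$ and $e\in E_\tau$ with $\partial_e\cD\Psi\ne0$, replace $\cD$ by $\partial_e\cD$. Each step deactivates another face, so the process ends at some order $\ell\le N$.

Let $E$ be the sum of the spaces $E_\tau$ over the faces still active. Then $\cD\Psi$ is nonzero and invariant under translation by $E$, so it equals $\mu\otimes1_E$. Its support contains a translate of $E$ and lies in finitely many polyhedra of codimension at least two. Thus $E$ has codimension $r\ge2$. Each active face projects to a single point of $E^\perp$, and this point is $0$ for a fan. So $\mu=\sum_vp_v(\partial)\delta_v$ has finite symmetric support, with the stated bounds on $M$.

\emph{Homogeneity.} For small $h$, the function $\Psi(v+h)-\Psi(v)$ is positively homogeneous of degree one. Near $v$, the distribution $\cD\Psi$ is therefore homogeneous of degree $1-\ell$ about $v$. Since $\partial^\beta\delta_v\otimes1_E$ has degree $-|\beta|-r$, every $p_v$ is homogeneous of degree $m=\ell-1-r\le N-3$.
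\end{proof}

\subsection{A zero estimate}

The bound in the next lemma does not involve $n$.

\begin{lemma}\label{lem:zero}
Let $n,m\ge0$ and $M\ge1$ be integers, and let $\pm z_1,\dots,\pm z_M$ be $2M$ distinct complex numbers. Let $w_j(y)=\sqrt{z_j^2-4y}$ be the germ with $w_j(0)=z_j$. Put
$$
g_j(w)=(z_j+w)^{n+1}\rho_j(w)\,e^{-\bar z_jw/2},
$$
where $\rho_j$ is a nonzero Laurent polynomial with exponents in $[-2m-1,\,m-1]$. If $\sum_jg_j(w_j(y))=O(y^T)$ at $0$, with $T\le n+1$, then $T<M(3m+5M)$.
\end{lemma}

\begin{proof}
Let $W$ be the Wronskian, with respect to $y$, of the $2M$ functions $g_j(\pm w_j(y))$. They continue analytically along paths avoiding the distinct points $y_j=z_j^2/4$. Monodromy only exchanges the two members of a pair, so $W^2$ is single-valued. Put $B=M(2M-1)$, the total number of derivatives in a term of the determinant.

Near infinity write $y=-s^2/4$, so that $w_j=\pm s(1+O(s^{-2}))$. Each of our functions is $e^{\lambda s}$ times a nonzero germ meromorphic at $s=\infty$. The exponents $\lambda=\pm\bar z_j/2$ are distinct. The $i$th derivative in $y$ equals the function itself times $(-2/s)^i(\lambda^i+O(1/s))$. By Vandermonde's formula, $W$ is asymptotic to a nonzero multiple of
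$$
s^{-B}\prod_jg_j(w_j)g_j(-w_j)=s^{-B}\prod_j(4y)^{n+1}\rho_j(w_j)\rho_j(-w_j).
$$
Hence $W\ne0$ and $W=O(|y|^{M(n+m)-B/2})$.

At $y_j$ only two columns are singular, and their $i$th derivatives are $O(|y-y_j|^{-m-1/2-i})$. In each term of the determinant they occupy distinct rows $i\le2M-1$. Thus $W=O(|y-y_j|^{-(2m+4M-2)})$. It follows that $W^2$ is a nonzero rational function, and counting its zeros and poles gives
$$
\ord_0W\le M(n+m)-\tfrac12B+M(2m+4M-2).
$$

At $y=0$, each $g_j(-w_j)$ vanishes to order at least $n+1$. Replacing the column of $g_1(w_1)$ by that of $\sum_jg_j(w_j)$ leaves $W$ unchanged. Therefore
$$
\ord_0W\ge M(n+1)+T-B .
$$
The terms $Mn$ cancel, leaving $T\le M(3m+5M-\frac72)$.
\end{proof}

\subsection{Point masses in high degree}

\begin{proposition}\label{prop:points}
Let $r\ge2$, and let $\mu$ be a distribution on $\R^r$ of type $(m,M)$. Suppose that $\kappa\ge0$ satisfies $\mu(-x)=(-1)^\kappa\mu(x)$ and $\Pi_\kappa\mu=0$. If $M=0$, then $\kappa<m$. If $M\ge1$, then $\kappa<2m+2M(3m+5M)$.
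\end{proposition}

\begin{proof}
Write $\phi=\varphi_{\R^r}$. First let $\mu=p(\partial)\delta_0$, so that $\kappa\equiv m\pmod 2$. We have $\ip\mu{\phi(\cdot-t)}=p(\partial)\phi(t)$, and \eqref{eq:gen} gives $p(\partial)\|t\|^{\kappa+m}=0$. Now $\|t\|^{\kappa+m}$ is a positive multiple of $\E\ip Xt^{\kappa+m}$. If $\kappa\ge m$, applying $p(\partial)$ once more yields $\E[p(X)^2\ip Xt^{\kappa-m}]=0$, which is false for $t\ne0$.

Now let $M\ge1$, and assume that $\kappa\ge2m+2M(3m+5M)$.

\emph{Complex coordinates.} Choose orthonormal coordinates such that $z=(x_1+\mathrm ix_2)/\sqrt2$ is injective on $\operatorname{supp}\mu\cup\{0\}$, and put $x'=(x_3,\dots,x_r)$. Define $H_{a,b}(z)$ by
$$
e^{sz+\xi\bar z-s\xi}=\sum_{a,b\ge0}H_{a,b}(z)\frac{s^a\xi^b}{a!\,b!}.
$$
Equivalently, $\phi H_{a,b}=(-\partial_{\bar z})^a(-\partial_z)^b\phi$. Thus $H_{a,b}(z)\He_\alpha(x')$ lies in the complexified chaos of degree $a+b+|\alpha|$. Write
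$$
p_v(\partial)=\sum_{i+j+|\beta|=m}p_v^{ij\beta}\,\partial_{\bar z}^i\partial_z^j\partial_{x'}^\beta .
$$
For $v=(z_v,v')$ we then have
\begin{equation}\label{eq:test}
\ip{p_v(\partial)\delta_v}{\phi H_{a,b}\He_\alpha}
=\phi(v)\sum p_v^{ij\beta}\,H_{a+i,b+j}(z_v)\,\He_{\alpha+\beta}(v').
\end{equation}

\emph{A generating function.} The number $H_{a,b}(z)/b!$ is the coefficient of $\xi^b$ in $(z-\xi)^ae^{\xi\bar z}$. For $z\ne0$ we use this to define $H_{a,b}$ also for $a<0$. Integrating over a small circle about $0$ gives, for sufficiently small $y$,
\begin{align*}
\Phi_n(z;y):=\sum_{b\ge0}H_{n-b,b}(z)\frac{y^b}{b!}
&=\frac1{2\pi\mathrm i}\oint\frac{(z-\xi)^{n+1}e^{\xi\bar z}}{\xi(z-\xi)-y}\,d\xi\\
&=\frac1w\Bigl(\frac{z+w}2\Bigr)^{n+1}e^{\bar z(z-w)/2},
\end{align*}
where $w=\sqrt{z^2-4y}$ and $w(0)=z$. Given $\alpha$ with $|\alpha|\le m$, put $n=\kappa-|\alpha|$, and for $v\ne0$ define
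$$
f_v(y)=\phi(v)\sum p_v^{ij\beta}\,\He_{\alpha+\beta}(v')\,\partial_y^j\Phi_{n+i+j}(z_v;y).
$$
For $0\le b\le n$, the coefficient of $y^b/b!$ in $f_v$ is \eqref{eq:test} with $a=n-b$.

The operator $\partial_y=-(2/w)\partial_w$ sends $(z+w)^a\rho\,e^{-\bar zw/2}$ to $(z+w)^{a-1}\tilde\rho\,e^{-\bar zw/2}$, where
$$
\tilde\rho=-\frac{2a\rho+(z+w)(2\rho'-\bar z\rho)}w .
$$
This lowers the least exponent of $\rho$ by at most two and does not raise the greatest. Hence $f_v=(z_v+w)^{n+1}\rho_v(w)e^{-\bar z_vw/2}$, where $\rho_v$ is a Laurent polynomial with exponents in $[-2m-1,\,m-1]$.

\emph{Choice of $\alpha$.} Fix $v\ne0$ in the support, and let $j$ be maximal such that some $p_v^{ij\beta}$ is nonzero. By homogeneity, $i=m-j-|\beta|$ is determined by $\beta$. The coefficient of $w^{-2j-1}$ in the expansion of $f_v$ at $w=0$ is therefore a nonzero multiple of
$$
\sum_\beta q_\beta\He_{\alpha+\beta}(v'),\qquad q_\beta=(z_v/2)^{-|\beta|}\,p_v^{\,m-j-|\beta|,\,j,\,\beta}.
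$$
The $q_\beta$ are independent of $\alpha$ and not all zero. Up to a positive factor, the sum is the value of the nonzero distribution $\sum q_\beta\partial^\beta\delta_{v'}$ on $\varphi_{\R^{r-2}}\He_\alpha$. This distribution has order at most $m$, and these test functions with $|\alpha|\le m$ span all $m$-jets at $v'$. So we may fix $\alpha$ with $|\alpha|\le m$ and $f_v\ne0$. When $r=2$, the indices $\alpha$ and $\beta$ are empty and this is immediate.

\emph{Conclusion.} For $0\le b\le n$, the distribution $\mu$ annihilates $\phi H_{n-b,b}\He_\alpha$. By parity, the points $v$ and $-v$ contribute equally. Since $H_{a,b}(0)=0$ for $a\ne b$, the origin contributes nothing when $2b<n-m$. Summing over one point from each pair, we obtain
$$
\sum_vf_v=O(y^T),\qquad T=\Bigl\lceil\frac{n-m}2\Bigr\rceil\ge\frac{\kappa-2m}2\ge M(3m+5M).
$$
As $T\le n+1$, this contradicts Lemma~\ref{lem:zero} applied to the nonzero $f_v$.
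\end{proof}

\subsection{Proof of the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $k\ge16N^2$, or that $\cP$ is a fan and $k\ge2N$. Suppose that $\Pi_kF=0$ and that $F^{[k]}$ is not shallow. Then some scalar coordinate of $F^{[k]}$ is not shallow, and Lemma~\ref{lem:reduce} applies to it. The resulting $\mu$ has parity $(-1)^{k-\ell}$. By \eqref{eq:lower}, testing against polynomials on $E^\perp$, we have $\Pi_{k-\ell}\mu=0$. If $M=0$, in particular for a fan, Proposition~\ref{prop:points} gives $k<\ell+m<2N$. Otherwise it gives
$$
k<N+2(N-3)+2N\bigl(3(N-3)+5N\bigr)<16N^2 .
$$
Either conclusion contradicts the assumption on $k$.

We may therefore suppose that $F^{[k]}$ is shallow. Then
$$
\Pi_kF=\Pi_k\sum_{u\in U}\ip ux^k\,a_k(\sigma_u).
$$
Since $k\ge N\ge|U|$, the powers $\ip ux^k$ are linearly independent: the operator $\prod_{u'\ne u}\partial_{e(u,u')}$ kills all but one of them. As $\Pi_k$ is injective on homogeneous polynomials of degree $k$, we have $\Pi_kF=0$ exactly when all $a_k(\sigma_u)$ vanish. This proves (a). For (b) and (c), it remains to show that no profile has $a_k(\sigma_u)=0$.

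For a fan, the only knot of a profile is $0$. By \eqref{eq:parity} the degree $k$ is even, and \eqref{eq:ak} gives $a_k(\sigma_u)\ne0$.

For rational $F$, take a non-affine coordinate of a profile in the given basis of $K$, with jumps $J_c$. Each $J_c(\ip ux-c)$ is a difference of two rational affine functions. Hence $J_c^2\in\Q$, and $c^2\in\Q$ whenever $J_c\ne0$. If $a_k(\sigma_u)=0$, then \eqref{eq:parity} and \eqref{eq:ak} give
$$
J_0\He_{k-2}(0)+2\sum_{c>0}J_c\He_{k-2}(c)\,e^{-c^2/2}=0 .
$$
By the Lindemann--Weierstrass theorem, the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. So every term vanishes. Lemma~\ref{lem:roots} gives $J_c=0$ for $c\ne0$, and $J_0=0$ follows as for a fan. This is a contradiction.
\end{proof}

Applying the theorem to a difference gives an identification statement.

\begin{corollary}
Let $F$ and $F'$ have a common complex of $N$ faces. If their components agree in two consecutive degrees, both at least $16N^2$, then $F-F'$ is shallow. If $F-F'$ is also rational, it is affine.
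\end{corollary}

\subsection{Examples of sharpness}

\begin{example}\label{ex:cyclic}
Let $n\ge3$ be odd, let $C_n$ rotate the plane, and put $F(x)=\max_{g\in C_n}\ip{gu}x$ for a unit vector $u$. Its fan has $N=2n+1$ faces. No two of its rays are opposite, so the odd part of $F$ is not affine. It is not shallow either, by \eqref{eq:parity} with $c=0$. There is no nonzero invariant homogeneous polynomial of odd degree below $n$. Hence $\Pi_kF=0$ for the odd degree $k=n-2=(N-5)/2$. The threshold in (c) is thus optimal up to a constant factor.
\end{example}

\begin{example}
The second condition in (a) cannot be replaced by affinity. For any $k\ge4$, let $c$ be a nonzero root of $\He_{k-2}$. Then $F(x)=\relu(x-c)$ has three faces and $\Pi_kF=0$, although $F^{[k]}$ is not affine.
\end{example}

\section{Spectra of piecewise-linear activations}\label{sec:spectra}

The last example removes one degree. By \eqref{eq:ak}, removing infinitely many would require one fixed linear relation among the values of infinitely many Hermite polynomials. We show that parity is the only source of such relations.

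\begin{theorem}\label{thm:sml}
Let $\varepsilon\in\{0,1\}$, and let $\Gamma=-\Gamma$ be a finite subset of $\R$. Let $(b_c)_{c\in\Gamma}$ be real numbers, not all zero, with $b_{-c}=(-1)^\varepsilon b_c$. Then
\begin{equation}\label{eq:relation}
\sum_{c\in\Gamma}b_c\He_n(c)=0
\end{equation}
holds for only finitely many $n\equiv\varepsilon\pmod2$.
\end{theorem}

\begin{proof}
If only $b_0$ is nonzero, then $\varepsilon=0$ and there are no solutions. Otherwise fix $c_0\ne0$ with $b_{c_0}\ne0$.

Consider the $\Q$-algebra generated by all $b_c$, all $c$, the number $1/b_{c_0}$, and all $1/(c-c')$ with $c\ne c'$. By the Nullstellensatz it has a homomorphism to $\overline\Q$. This preserves the symmetry, the distinctness of the points, the conditions $b_{c_0}\ne0$ and $c_0\ne-c_0$, and every relation \eqref{eq:relation}. We may therefore assume that all the data are algebraic, though perhaps not real. After scaling, the $b_c$ are algebraic integers. Choose a positive integer $\Delta$ such that every $\Delta c$ is an algebraic integer.

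The \emph{size} of an algebraic number is the largest modulus of its conjugates. Constants $C_i$ will not depend on $n$. Suppose that \eqref{eq:relation} holds for a large $n\equiv\varepsilon$, and put
$$
I=\Bigl\lfloor\frac n{4|\Gamma|}\Bigr\rfloor,\qquad\nu=n+2I .
$$

\emph{A polynomial with small coefficients.} The polynomial $V(x)=\sum_cb_c(x+c)^n$ is even. Removing leading terms successively, write
$$
V=Y'+xY+v_0 ,
$$
with $v_0$ constant and $Y$ odd of degree less than $n$. The coefficients of $Y$ are integer combinations of those of $V$, so $\Delta^nY$ has integral coefficients.

The linear functional $x^l\mapsto\He_l(0)$ sends $(x+c)^n$ to $\He_n(c)$. It kills $Y'+xY$, because $\He_{l+1}(0)=-l\He_{l-1}(0)$. So \eqref{eq:relation} says that $v_0=0$. Since $Y(0)=0$, in every complex embedding we have
$$
Y(x)=e^{-x^2/2}\int_0^xe^{t^2/2}V(t)\,dt .
$$
By Cauchy's estimate on the unit disc, the coefficients of $Y$ have size at most $C_1^n$.

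\emph{Divisibility.} Let $\Theta=-x^{-1}\frac d{dx}$. Iterating $Y=V/x+\Theta Y$ gives
\begin{equation}\label{eq:iterate}
x^{2I}Y=\sum_{i<I}x^{2I}\Theta^i(V/x)+x^{2I}\Theta^IY .
\end{equation}
Let $\cW_c$ be the space of complex polynomials of degree at most $\nu$ that are divisible by $(x+c)^{n-I}$, and put $\cW=\sum_c\cW_c$. For $i<I$ we have $x^{2I}\Theta^i((x+c)^n/x)\in\cW_c$. So the sum in \eqref{eq:iterate} belongs to $\cW$. For the last term, note that
$$
x^{2I}\Theta^Ix^l=(-2)^I\,I!\binom{l/2}I x^l .
$$
The number $4^I\binom{l/2}I$ is an integer, since $(1+4t)^{1/2}\in\Z[[t]]$. Hence $2^I\Delta^nx^{2I}\Theta^IY/I!$ has integral coefficients.

\emph{The polynomial $x^{2I}Y$ lies in $\cW$.} On polynomials of degree at most $\nu$, use the nondegenerate pairing
$$
\Bigl[\sum p_lx^l,\ \sum q_lx^l\Bigr]=\sum_l\binom\nu l^{-1}p_{\nu-l}\,q_l .
$$
It satisfies $[(x+c)^\nu,Q]=Q(c)$. Differentiating in $c$ identifies $\cW_c$ with the span of the functionals $Q\mapsto Q^{(j)}(c)$ for $j\le3I$. So the annihilator of $\cW$ is spanned by the polynomials $Q_a=x^a\prod_c(x-c)^{3I+1}$ of degree at most $\nu$. By \eqref{eq:iterate},
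$$
\theta_a:=[x^{2I}Y,Q_a]=[x^{2I}\Theta^IY,Q_a].
$$
The first expression shows that $\theta_a$ has size at most $C_2^n$.

Every $\binom\nu l$ divides $\Lambda=\operatorname{lcm}(1,\dots,\nu)$, and $\Lambda\le C_3^n$ by Chebyshev's bound. The second expression therefore shows that
$$
2^I\Delta^{n+\nu}\Lambda\,\theta_a/I!
$$
is an algebraic integer. Its size is at most $C_4^n/I!$, which is less than $1$ for large $n$. Taking the norm gives $\theta_a=0$ for all $a$. Thus $x^{2I}Y=\sum_cW_c$ with $W_c\in\cW_c$.

\emph{Separating the knots.} Put $Y_c=W_c/x^{2I}$. The polynomials
$$
x^{2I+1}\bigl(Y_c'+xY_c-b_c(x+c)^n\bigr)=xW_c'+(x^2-2I)W_c-b_cx^{2I+1}(x+c)^n
$$
sum to zero. Each has degree at most $\nu+2$ and is divisible by $(x+c)^{n-I-1}$. Under the analogous pairing in degree $\nu+2$, it becomes a combination of the functionals $Q\mapsto Q^{(j)}(c)$ with $j\le3I+3$. For large $n$ we have $|\Gamma|(3I+4)\le\nu+3$, so all these functionals are independent by Hermite interpolation. Hence every summand is zero. In particular,
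$$
Y_{c_0}'+xY_{c_0}=b_{c_0}(x+c_0)^n .
$$

A pole of $Y_{c_0}$ at $0$ would give the left side a pole. So $Y_{c_0}$ is a polynomial, necessarily of degree $n-1$. Because $c_0\ne0$, it vanishes at $-c_0$, to some order $j$ with $1\le j\le n-1$. The left side then vanishes there to order exactly $j-1$, and the right side to order $n$. This contradiction proves the theorem.
\end{proof}

\begin{corollary}\label{cor:activation}
Let $\sigma:\R\to K$ be piecewise linear, and let $\varepsilon\in\{0,1\}$. If $\sigma^{[\varepsilon]}$ is not affine, then $a_k(\sigma)\ne0$ for all but finitely many $k\equiv\varepsilon\pmod2$.
\end{corollary}

\begin{proof}
Take a non-affine coordinate of $\sigma^{[\varepsilon]}$, with jumps $J_c$. By \eqref{eq:parity} and \eqref{eq:ak}, Theorem~\ref{thm:sml} applies with $b_c=J_c\varphi(c)$ and $n=k-2$.
\end{proof}

\section{Degree sets of equivariant networks}\label{sec:sets}

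The two preceding sections restrict the set $S(F)=\{k\ge0:\Pi_kF\ne0\}$. We now show that symmetry imposes the only other restriction. The construction refines \cite[Propositions~5.2 and~5.3]{Sha26a}, which control finitely many degrees at a time.

\begin{theorem}[Classification of degree sets]\label{thm:sets}
For $S\subseteq\N_0$, the following are equivalent.
\begin{enumerate}
\item $S=S(F)$ for some equivariant piecewise-linear map $F:L\to K$.
\item $S\subseteq D(L,K)$, and for each $\varepsilon\in\{0,1\}$ the set $S$ contains either none or all but finitely many of $\varepsilon+2,\ \varepsilon+4,\ \dots$.
\item $S=S(F)$ for a single coordinatewise layer $F$ with hidden space $\R G$ and a piecewise-linear activation.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

Assume (a). Each Taylor term $P_k$ of $\E F(X+t)$ is equivariant, so $S\subseteq D(L,K)$. Fix $\varepsilon$. If $F^{[\varepsilon]}$ is affine, no degree $k\ge2$ of this parity occurs. If it is not shallow, every large degree of this parity occurs, by Theorem~\ref{thm:main}(a). Otherwise it has a profile $\sigma_u$, and $\sigma_u^{[\varepsilon]}$ is not affine by \eqref{eq:parity}. Corollary~\ref{cor:activation} and Theorem~\ref{thm:main}(a) again give every large degree. This proves (b).

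Assume (b). For $u\in L$ and $v\in K$, consider
$$
Q_{u,v,k}(x)=\sum_{g\in G}\ip{gu}x^k\,gv .
$$
The maps $\ip ux^kv$ span all homogeneous maps of degree $k$, so the $Q_{u,v,k}$ span the equivariant ones. For $k\in D(L,K)$, the condition $Q_{u,v,k}=0$ thus defines a proper algebraic subset of $L\times K$. Choose $(u,v)$ with $u\ne0$ outside these countably many null sets, and rescale so that $\|u\|=1$. By \eqref{eq:source}, the layer $F(x)=\sum_g\sigma(\ip{gu}x)\,gv$ has
$$
S(F)=D(L,K)\cap\{k:a_k(\sigma)\ne0\}.
$$
It suffices to find $\sigma$ whose Hermite coefficients have support $S$. We construct its even and odd parts separately.

Put $S_\varepsilon=S\cap(\varepsilon+2\N_0)$. If $S_\varepsilon\subseteq\{\varepsilon\}$, use $0$ or $z^\varepsilon$. Otherwise $Z=(\varepsilon+2\N_0)\setminus S$ is finite. The functions $h_k(t)=a_k(\relu(\cdot-t))$ are real analytic. They are linearly independent, because $h_k''=\He_k\varphi/k!$. So for each $k\in S_\varepsilon$, the determinant
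$$
\det\bigl(h_j(t_i)\bigr)_{j\in Z\cup\{k\},\ 0\le i\le|Z|}
$$
is a nonzero analytic function of $(t_i)$. Choose $(t_i)$ at which none of these countably many determinants vanishes. Take a nonzero vector $(\theta_i)$ with $\sum_i\theta_ih_j(t_i)=0$ for all $j\in Z$. Then $\sum_i\theta_ih_k(t_i)\ne0$ for every $k\in S_\varepsilon$. The part of $\sum_i\theta_i\relu(z-t_i)$ of parity $\varepsilon$ therefore has support $S_\varepsilon$.
\end{proof}

Depth thus produces new maps, but no degree set that one suitable layer cannot produce.

\section{Scope and future directions}

\subsection*{Limitations}

Beyond one layer, our results require piecewise-linear activations. They are expressed through a complex for the map, which may have far more faces than the network has neurons. Below the thresholds of Theorem~\ref{thm:main}, Theorem~\ref{thm:factor} gives an exact test for vanishing, but no structural description. Theorem~\ref{thm:sets} determines the supports of the sequences $(\Pi_kF)_k$, and we have not characterised the sequences themselves.

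\subsection*{Two questions}

Example~\ref{ex:cyclic} shows that the threshold in Theorem~\ref{thm:main}(a) must grow at least linearly in $N$. Is linear growth sufficient in the presence of biases? Also, is the number of solutions in Theorem~\ref{thm:sml} bounded in terms of $|\Gamma|$ alone?

\appendix
\section{A supplementary proof}

The following fact is a weak form of Schur's irreducibility results \cite{Sch31}. We give a direct argument.

\begin{lemma}\label{lem:roots}
If $n\ge10$ and $c^2$ is a nonzero rational number, then $\He_n(c)\ne0$.
\end{lemma}

\begin{proof}
A power of $2$ and a power of $3$ differ by one only if both are at most $9$. So $n(n-1)$ has a prime factor $p\ge5$. Write $n=2h+\varepsilon$ with $\varepsilon\in\{0,1\}$, and suppose that $\He_n(c)=0$. Then $y=c^2$ is a root of the monic integer polynomial
$$
\sum_{j=0}^h(-2)^{-j}\,n(n-1)\cdots(n-j+1)\binom{n-j}j\,y^{h-j}.
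$$
All its coefficients with $j\ge1$ are divisible by $p$. Hence $y$ is an integer divisible by $p$. Dividing by the constant term gives
$$
1+\sum_{i=1}^h\binom hi\frac{(-y)^i}{(2i-1+2\varepsilon)!!}=0 .
$$
The $i$th denominator divides $(2i+1)!$, so its $p$-adic valuation is at most $2i/(p-1)<i$. Every term of the sum therefore has positive valuation, which is impossible.
\end{proof}

\end{document}
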